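# ON THE STABLE IDENTIFICATION OF ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Karush-Kuhn-Tucker (KKT) point of a nonlinear program with inequality constraints and $C^{s+1}$ data. We prove that the nearby stationary points with nearby multipliers remain isolated under all small $C^{s+1}$ perturbations if and only if the perturbed problems obey one common Hölder error bound. The bound measures the distance to a finite set which contains these stationary points and whose size is bounded in terms of $s$ and the dimensions. No constraint qualification is needed. For $C^\infty$ data and linearly independent active gradients, we determine all nondecreasing functions of the KKT residual which remain identification functions under perturbation. If there are any, the critical exponent is the reciprocal of an integer. In this setting the square root of the residual qualifies exactly at quasi-regular points.

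**Key words.** Constrained optimization, identification of active constraints, error bounds, stability, quasi-regularity.

**AMS subject classifications.** 90C30, 90C31, 90C33, 14P10.

## 1. Introduction

In this paper we study the identification of active constraints for the program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\qquad f:\mathbb R^n\to\mathbb R,\quad g:\mathbb R^n\to\mathbb R^m, \tag{P}$$

and, at the same time, for all programs close to it. With $L(x,\lambda):=f(x)-\lambda^Tg(x)$, the KKT points of (P) are the zeros of

$$\Phi(x,\lambda):=\big(\nabla_xL(x,\lambda),\ \min\{g(x),\lambda\}\big).$$

Facchinei, Fischer and Kanzow [6] showed that the active constraints at an isolated stationary point can be found by comparing $g_i(x)$ with an *identification function*, a quantity which tends to zero more slowly than the distance to the KKT set. They obtained such functions from error bounds in three cases: analytic data, a second order condition with the Mangasarian-Fromovitz constraint qualification (MFCQ), and a condition which they called quasi-regularity.

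Isolation alone gives no Hölder error bound, as $f(x)=e^{-1/x^2}$ shows. But this example is fragile, since a small perturbation creates an interval of stationary points. This suggests the following question: *If the stationary points remain isolated under small perturbations of the data, must there be an error bound, and which identification functions survive the perturbations?*

We answer it as follows. All statements are local around a given KKT point, also in the multiplier.

(i) Isolation under $C^{s+1}$ perturbations is equivalent to an error bound of exponent $1/s$ in $\nabla_xL$ and $1/(s+1)$ in $\min\{g,\lambda\}$. The constant and the neighborhood are the same for all perturbed problems. The bound refers to a finite set, which may also contain nonstationary points (Theorem 3.6).

(ii) The size of this set, and hence the number of stationary points, is then bounded in terms of $n,m,s$ alone. Neither (i) nor (ii) needs a constraint qualification.

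(iii) For $C^\infty$ data and under the linear independence constraint qualification (LICQ), $\|\Phi\|^\nu$ remains an identification function under perturbation if and only if $0<\nu<1/s^*$, where $s^*$ is the least $s$ as in (i). Thus the critical exponent is the reciprocal of an integer, although the exponent of a single problem need not be. If no such $s$ exists, no nondecreasing function of $\|\Phi\|$ works (Theorem 3.7).

(iv) For $C^2$ data, quasi-regularity is equivalent to LICQ together with isolation under $C^2$ perturbations (Theorem 3.9).

Identification techniques have been developed further in [4, 12, 13, 17]. For a fixed problem, the Lipschitzian error bound is characterized by noncriticality of the multiplier [9], and quasi-regularity is compared with other conditions in [10]. Perturbations are the subject of the theories of Kojima [11] and Robinson [15, 16]. These concern either a solution which stays unique, or the distance of the perturbed solutions from the unperturbed ones. We allow solutions to split and to disappear, and we need an error bound for each perturbed problem. Its exponent can be much worse than that of the original problem; see [14] for the behavior of such exponents in holomorphic families, and Example 3 below.

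The closest result known to us is the converse of the Kuiper-Kuo theorem due to Bochnak and Łojasiewicz [3]. Their argument shows that an unconstrained critical point which stays isolated under perturbations *fixing its Taylor polynomial* satisfies a gradient inequality, with a constant depending on that polynomial. The difficulty here is to control the constant and the neighborhood while the Taylor polynomial moves and the solutions collide. Uniform estimates are known for holomorphic maps of bounded multiplicity [1]. Our data have finite smoothness, and our KKT systems may have a continuum of multipliers. The form of our bound is modeled on Cartan's lemma for polynomials. The use of Taylor polynomials to study zero sets follows Yomdin [18], and Lemma 3.3 is a standard step of the Yomdin-Gromov parametrization [7, 19].

The paper is organized as follows. Section 2 introduces uniform error bounds and derives their consequences. Section 3 characterizes when they hold. Section 4 gives examples, and Section 5 contains final comments.

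We write $\|\cdot\|$ for the Euclidean norm, $I:=\{1,\dots,m\}$, and $g_J$ for the subvector indexed by $J\subseteq I$. The columns of $\nabla g_J$ are the corresponding gradients. A problem is identified with its data, so $P=(f,g)$, and a subscript as in $\Phi_Q$ indicates the problem. For a function $u$ of one variable, $\dot u$ is its derivative and $[u]_j$ its Taylor polynomial of degree $j$ at $0$.

## 2. Uniform Error Bounds and Identification

Fix an integer $s\ge1$ and a KKT point $\bar z=(\bar x,\bar\lambda)$ of $P$. Without loss of generality, $\bar x=0$. The data are assumed to be $C^{s+1}$ on a closed ball $V$ centered at $0$, and $\|\cdot\|_r$ denotes the $C^r$ norm on $V$. Put

$$I_0:=\{i\mid g_i(0)=0\},\qquad I_+:=\{i\mid\bar\lambda_i>0\}.$$

We call $J$ *admissible* if $I_+\subseteq J\subseteq I_0$. For small $\eta>0$, let $\mathcal P_\eta$ be the set of $C^{s+1}$ problems $Q$ with $\|Q-P\|_{s+1}\le\eta$, and let

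$$U_\eta:=\{(x,\lambda)\mid\|x\|\le\eta,\ \|\lambda-\bar\lambda\|\le\eta\},$$
$$X_\eta(Q):=\{x\mid\Phi_Q(x,\lambda)=0\text{ for some }\lambda\text{ with }(x,\lambda)\in U_\eta\}.$$

The set $X_\eta(Q)$ is compact, so it is finite exactly when all its points are isolated.

**Definition 2.1.** The point $\bar z$ is *stably isolated of order $s$* if there is $\eta>0$ such that $X_\eta(Q)$ is finite for every $Q\in\mathcal P_\eta$.

We use two residuals, both formed with the data of $Q$:

$$\omega_Q:=\|\nabla_xL\|^{1/s}+\|\min\{g,\lambda\}\|^{1/(s+1)},\qquad\omega_Q^*:=\|\Phi_Q\|^{1/s}.$$

**Definition 2.2.** A *uniform error bound for $\omega$ with $N$ points* holds at $\bar z$ if there are $\eta,C>0$ such that, for every $Q\in\mathcal P_\eta$, some nonempty set $Z(Q)\subset V$ of at most $N$ points satisfies

$$\operatorname{dist}[x,Z(Q)]\le C\,\omega_Q(x,\lambda)\qquad\forall(x,\lambda)\in U_\eta. \tag{2.1}$$

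The definition for $\omega^*$ is the same.

Clearly $X_\eta(Q)\subseteq Z(Q)$. Further points must be allowed, because a perturbation can remove a stationary point and leave a small residual behind. After enlarging $C$, either bound gives

$$\operatorname{dist}[x,Z(Q)]\le C\|\Phi_Q(x,\lambda)\|^\gamma\qquad\forall Q\in\mathcal P_\eta,\ \forall(x,\lambda)\in U_\eta, \tag{2.2}$$

with $\gamma=1/(s+1)$ for $\omega$ and $\gamma=1/s$ for $\omega^*$.

A *threshold* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\varphi(t)=\varphi(0)=0$. Let $(x^*,\lambda^*)$ be a KKT point of $Q$, and let $\mathcal K^*$ be the set of KKT points of $Q$ with primal part $x^*$. Localizing [6, Definition 2.1], we call $\rho:=\varphi(\|\Phi_Q\|)$ an *identification function at $(x^*,\lambda^*)$* if

$$\frac{\rho(x,\lambda)}{\operatorname{dist}[(x,\lambda),\mathcal K^*]}\to+\infty\qquad\text{as }(x,\lambda)\to(x^*,\lambda^*),\ (x,\lambda)\notin\mathcal K^*. \tag{2.3}$$

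The associated estimate of the active set is $A(x,\lambda):=\{i\mid g_i(x)\le\rho(x,\lambda)\}$.

**Theorem 2.3.** *Let (2.2) hold, and let $\varphi$ be a threshold with $\varphi(t)/t^\gamma\to\infty$ as $t\downarrow0$. After a reduction of $\eta$, the following holds for every $Q=(f,g)\in\mathcal P_\eta$.*

*(a) $\rho$ is an identification function at every KKT point of $Q$ in $U_\eta$.*

*(b) If $(x,\lambda)\in U_\eta$ and $z$ is a point of $Z(Q)$ nearest to $x$, then*

$$\{i\mid g_i(z)\le0\}\subseteq A(x,\lambda)\subseteq\{i\mid g_i(z)\le2\rho(x,\lambda)\}.$$

*Proof.* Halve $\eta$, so that (2.2) holds in a neighborhood of any KKT point $(x^*,\lambda^*)\in U_\eta$. Since $x^*$ belongs to the finite set $Z(Q)$, we have $\|x-x^*\|\le C\|\Phi_Q(x,\lambda)\|^\gamma$ near this point. There, $\lambda$ violates the linear system defining the multipliers of $x^*$ by $O(\|\Phi_Q\|+\|x-x^*\|)$. Hoffman's error bound [8] gives $\operatorname{dist}[(x,\lambda),\mathcal K^*]=O(\|\Phi_Q\|^\gamma)$, and (a) follows.

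The constraints of all problems in $\mathcal P_\eta$ have a common Lipschitz constant $K$. Choose $t_0>0$ with $KCt^\gamma\le\varphi(t)$ for $t\le t_0$. Reduce $\eta$ until $\|\Phi_Q\|\le t_0$ on $U_\eta$ for all $Q\in\mathcal P_\eta$. Then $|g_i(x)-g_i(z)|\le\rho(x,\lambda)$, which gives (b). □

If $z$ is stationary, (b) yields its exact active set as soon as $2\rho$ is smaller than the values of its inactive constraints. Uniformity also controls the motion of solutions, even through bifurcations.

**Theorem 2.4.** *Let (2.2) hold with $|Z(Q)|\le N$. Let $Q(t)\in\mathcal P_\eta$, $t\in[0,1]$, be Lipschitz continuous in the norm $\|\cdot\|_1$. Then every continuous selection $x(t)\in X_\eta(Q(t))$ is Hölder continuous with exponent $\gamma$.*

*Proof.* Let $t<t'$. The KKT points in $U_\eta$ of the problems $Q(t'')$, $t''\in[t,t']$, have residual $O(t'-t)$ for $Q(t)$, uniformly in $t$ and $t'$. Hence the connected set $x([t,t'])$ is covered by $N$ balls of radius $O((t'-t)^\gamma)$. □

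## 3. Characterizing Stable Isolation

We now show that Definition 2.1 implies Definition 2.2. The link between them is a condition on Taylor polynomials.

### 3.1. Formal Arcs

Let $\mathcal H$ be the finite-dimensional space of problems whose data are polynomials of degree at most $s+1$. Let $T\in\mathcal H$ be the Taylor polynomial of $P$ at $0$.

**Definition 3.1.** A *formal arc* of $h\in\mathcal H$ for the index set $J$ is a polynomial curve $(x(\tau),\lambda(\tau))$ with $x(0)=0$, $\dot x(0)\ne0$ and $\lambda_{I\setminus J}\equiv0$ such that, for the data of $h$,

$$\nabla_xL(x(\tau),\lambda(\tau))=O(\tau^{s+1}),\qquad g_J(x(\tau))=O(\tau^{s+2}).$$

The point $\bar z$ is *$s$-degenerate* if, for some admissible $J$, there are $h^k\to T$ in $\mathcal H$ having formal arcs for $J$ with $\lambda^k(0)\to\bar\lambda$.

Curves of degree at most $s+1$ suffice. Thus $s$-degeneracy is a semialgebraic condition on $(T,\bar\lambda)$.

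We shall twice use the following identity. Write $x=(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$ and consider a curve $x(\tau)=(\tau,\phi(\tau))$. Then

$$\psi(\tau,y):=a(\tau)+b(\tau)^Ty\quad\Longrightarrow\quad\nabla\psi(x(\tau))=\big(\dot a+\dot b^T\phi,\ b\big). \tag{3.1}$$

**Lemma 3.2.** *Let $\bar z$ be $s$-degenerate and let $\eta>0$.*

*(a) There are $Q\in\mathcal P_\eta$ and an analytic curve $(x(\tau),\lambda(\tau))$ in $U_\eta$, with $\dot x(0)\neq0$, along which $\Phi_Q=0$. If $P$ is $C^\infty$, so is $Q$.*

*(b) If $P$ is $C^\infty$, then for every $r$ there are a $C^\infty$ problem $Q$ with $\|Q-P\|_r\le\eta$ and such a curve along which $\Phi_Q=O(\tau^{s+1})$.*

*Proof.* Take $J$, $h^k$ and the formal arcs from Definition 3.1. The problem $P^k:=P+h^k-T$ has Taylor polynomial $h^k$, and $P^k-P$ tends to zero in every $C^r$ norm.

The sign conditions are arranged by a *shift*. For $\xi>0$, add $\xi\sum_{j\in J}g_j$ to the objective, add $\xi$ to $\lambda_j$ for $j\in J$, and add $\xi$ to $g_i$ for $i\notin J$. This changes neither $\nabla_xL$ nor $g_J$ along the curve. If we first fix a small $\xi$ and then take $k$ large, we get $\lambda_J>0$ and $g_{I\setminus J}>0$ for small $\tau$. Shifting $P^k$ proves (b).

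For (a), permute the coordinates and reparametrize so that $x(\tau)=(\tau,\phi(\tau))$, with $\phi$ and $\lambda$ analytic. Start from $h^k$. For $j\in J$, subtract from $g_j$ the function $(\tau,y)\mapsto g_j(x(\tau))$, which is $O(\tau^{s+2})$. Now $g_J$ vanishes on the curve, and the new gradient $v=(v_\tau,v_y):=\nabla_xL(x(\tau),\lambda(\tau))$ is still $O(\tau^{s+1})$. Next subtract from $f$ the function $\psi$ of (3.1) with

$$b:=v_y,\qquad\dot a:=v_\tau-\dot b^T\phi,\qquad a(0):=0.$$

Since $\phi(0)=0$, we have $\psi=O(\|x\|^{s+2})$. The resulting analytic problem $h^*$ therefore has Taylor polynomial $h^k$, and both $\nabla_xL$ and $g_J$ vanish identically on the curve.

Let $\chi$ be a smooth cutoff function equal to $1$ near $0$. All derivatives of $h^*-P^k$ up to order $s+1$ vanish at $0$. Hence $P^k+\chi(x/\delta)(h^*-P^k)$ tends to $P^k$ in $C^{s+1}$ as $\delta\downarrow0$. Shifting this problem proves (a). □

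### 3.2. The General Case

We use three standard facts on semialgebraic families, see [2, 5].

- The members of such a family have a bounded number of connected components, and these are path connected.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For a semialgebraic family of functions of one variable and a fixed $r$, a bounded number of points cuts each domain into intervals on which the function is $C^r$ and its derivatives up to order $r$ are monotone.

**Lemma 3.3.** *For every semialgebraic family of vector functions of one variable and every $r$, there is $C$ with the following property. If a member $u$ is defined on an interval $\Delta$ of length $\ell$, then $u$ is $C^r$ near some $t_0\in\Delta$, and*

$$\ell^j|u_i^{(j)}(t_0)|\le C\sup_\Delta|u_i|\qquad\text{for all }i\text{ and }0\le j\le r.$$

*Proof.* By the third fact, the components and their derivatives are monotone on a subinterval whose length is a fixed fraction of $\ell$. If $\dot w$ is monotone on $[t-d,t+d]$, the mean value theorem, applied on one side of $t$, gives $|\dot w(t)|\le2\sup|w|/d$. Apply this $r$ times on shrinking concentric intervals. □

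The next lemma is the main step. It turns a long connected set of approximate solutions into a formal arc of a nearby problem.

**Lemma 3.4.** *Suppose that $\bar z$ is not $s$-degenerate. Then there is $\kappa>0$ such that, for all $h\in\mathcal H$ with $\|h-T\|\le\kappa$ and all $\delta\in(0,\kappa]$, the set*

$$\{x\mid\|x\|\le2\delta,\ \omega_h(x,\lambda)\le\kappa\delta\text{ for some }\lambda\text{ with }\|\lambda-\bar\lambda\|\le\kappa\}$$

*has no connected subset of diameter at least $\delta/4$. Under LICQ the same is true for $\omega^*$.*

*Proof.* Suppose that the assertion fails for $\kappa=1/k$, $k=1,2,\dots$, with data $h^k$, radii $\delta=\delta_k$ and connected sets $S_k$. All constants below are independent of $k$, and we pass to subsequences freely.

*Step 1: fixing the index set.* For $x\in S_k$ with multiplier $\lambda$, let $J:=\{i\mid g_i(x)\le\lambda_i\}$. This set is admissible for large $k$. The entries of $\min\{g(x),\lambda\}$ are those of $g_J(x)$ and $\lambda_{I\setminus J}$. After replacing $\lambda_{I\setminus J}$ by zero, we therefore have

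$$\nabla_xL=o(\delta^s),\qquad g_J=o(\delta^{s+1}),$$

uniformly over $S_k$.

For $\omega^*$ we only get $g_J=o(\delta^s)$. In that case LICQ and the implicit function theorem allow us to move $x$ by $o(\delta^s)$ onto $\{g_J=0\}$, which preserves $\nabla_xL=o(\delta^s)$.

In both cases there are $\epsilon=\epsilon_k\to0$ such that every point of $S_k$ is within $\epsilon\delta$ of the $x$-part of a point in one of the sets

$$W_k(J):=\left\{(x,\lambda)\ \middle|\ \begin{array}{l}\|x\|\le3\delta,\quad\|\lambda-\bar\lambda\|\le\epsilon,\quad\lambda_{I\setminus J}=0,\\ \|\nabla_xL\|\le\epsilon\delta^s,\quad\|g_J\|\le\epsilon\delta^{s+1}\end{array}\right\},$$

with $J$ admissible.

*Step 2: selecting a curve.* The projection of $S_k$ on some coordinate axis, say the first, is an interval of length at least $\delta/(4\sqrt n)$. The projections of the sets $W_k(J)$ on this axis have a bounded total number of components, and their $\epsilon\delta$-neighborhoods cover that interval. Hence, for some fixed $J$ and $c>0$, the projection of $W_k(J)$ contains an interval of length $c\delta$.

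Over this interval select $(x(t),\lambda(t))\in W_k(J)$ with $x_1(t)=t$. The selection can be taken from one semialgebraic family with parameters $(h,\delta,\epsilon)$. Apply Lemma 3.3 with $r=s+1$ to the four functions

$$x(t),\qquad\lambda(t),\qquad G(t):=g_J(x(t)),\qquad v(t):=\nabla_xL(x(t),\lambda(t)).$$

Translate $t_0$ and $x(t_0)$ to the origin. Since $x(t_0)\to0$, the translated problems still tend to $T$. The curve becomes $x(\tau)=(\tau,\phi(\tau))$ with $\phi(0)=0$, and $\lambda(0)\to\bar\lambda$. With the notation

$$|u|_\delta:=\max_{0\le j\le s+1}\delta^j\|u^{(j)}(0)\|,$$

Lemma 3.3 gives

$$|\phi|_\delta=O(\delta),\qquad|\lambda|_\delta=O(1),\qquad|G|_\delta=o(\delta^{s+1}),\qquad|v|_\delta=o(\delta^s). \tag{3.2}$$

*Step 3: correcting the data.* The seminorm $|\cdot|_\delta$ has three elementary properties. First, $|uw|_\delta\le C|u|_\delta|w|_\delta$. Second, $|\dot u|_\delta\le|u|_\delta/\delta$ for polynomials of degree at most $s+1$. Third, if $|u|_\delta=o(\delta^j)$ with $j\le s+1$, the coefficients of $[u]_j$ tend to zero.

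Subtract the polynomial $[G]_{s+1}(\tau)$ from $g_J$. Its coefficients tend to zero, and afterwards the derivatives of $g_J(x(\tau))$ at $0$ vanish up to order $s+1$. The first component of $v$ changes by $\lambda_J^T\frac{d}{d\tau}[G]_{s+1}$. By (3.2), the new $v=(v_\tau,v_y)$ still satisfies $|v|_\delta=o(\delta^s)$.

Now subtract from $f$ the polynomial $\psi$ of (3.1) with

$$b:=[v_y]_s,\qquad\dot a:=[v_\tau-\dot b^T\phi]_s,\qquad a(0):=0.$$

It has degree at most $s+1$. We have $|b|_\delta=o(\delta^s)$ and $|\dot b^T\phi|_\delta=o(\delta^{s-1})\,O(\delta)=o(\delta^s)$, so its coefficients tend to zero. By (3.1), the derivatives of $\nabla_xL(x(\tau),\lambda(\tau))$ at $0$ now vanish up to order $s$.

The corrected problems belong to $\mathcal H$ and tend to $T$. The curves $([x]_{s+1},[\lambda]_{s+1})$ are formal arcs of these problems for $J$. Hence $\bar z$ is $s$-degenerate, a contradiction. □

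Lemma 3.4 concerns polynomials and one scale at a time. The following counting argument allows us to pass to $C^{s+1}$ data and to all scales at once.

**Lemma 3.5.** *Let $Z\subset\mathbb R^n$ be finite and let $N_0\ge1$. Suppose that, for every $z\in Z$, the set $Z\setminus\{z\}$ splits into at most $N_0$ classes such that*

$$\|w-w'\|\le\tfrac14\|w-z\|\qquad\text{whenever }w,w'\text{ lie in the same class.}$$

*Then $|Z|<(N_0+1)^{N_0+1}$.*

*Proof.* Suppose not, and put $Z_0:=Z$. For $j=1,\dots,N_0+1$, choose $z_j\in Z_{j-1}$, and let $Z_j$ be the largest intersection of $Z_{j-1}$ with a class of $z_j$. Then $|Z_j|\ge(|Z_{j-1}|-1)/N_0$, so $|Z_j|\ge(N_0+1)^{N_0+1-j}$ by induction. Choose $w\in Z_{N_0+1}$.

For $i<j$, the points $w$ and $z_j$ lie in one class of $z_i$. Thus $\|w-z_j\|\le\frac14\|w-z_i\|$, and so $\|z_i-z_j\|\ge\frac34\|z_i-w\|>0$. Therefore $z_1,\dots,z_{N_0+1}$ lie in different classes of $w$, which is impossible. □

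We can now prove the main result.

**Theorem 3.6.** *There is a number $N=N(n,m,s)$ such that the following statements are equivalent for every KKT point $\bar z$ of a $C^{s+1}$ problem:*

*(a) For some $\eta>0$, none of the sets $X_\eta(Q)$, $Q\in\mathcal P_\eta$, contains an arc.*

*(b) $\bar z$ is stably isolated of order $s$.*

*(c) $\bar z$ is not $s$-degenerate.*

*(d) A uniform error bound for $\omega$ with $N$ points holds at $\bar z$.*

*Under LICQ, they are also equivalent to (d) with $\omega^*$ in place of $\omega$.*

*Proof.* The implications (d) ⇒ (b) ⇒ (a) are obvious, and (a) ⇒ (c) is Lemma 3.2(a). We prove (c) ⇒ (d). Under LICQ the same argument applies to $\omega^*$.

Take $\kappa$ from Lemma 3.4. For $Q\in\mathcal P_\eta$ and $\|z\|\le\eta$, let $T_z\in\mathcal H$ be the Taylor polynomial of $u\mapsto Q(z+u)$ at $u=0$. As $\eta\downarrow0$, we have $T_z\to T$, and the oscillation of the derivatives of order $s+1$ of $Q$ on the ball $\|x\|\le\eta$ tends to zero. Both limits are uniform in $Q$ and $z$. The Taylor remainders of the constraints are then an arbitrarily small multiple of $\|u\|^{s+1}$, and those of the gradients an arbitrarily small multiple of $\|u\|^s$. Since roots are subadditive, we can fix $\eta\le\kappa/2$ such that $\|T_z-T\|\le\kappa$ and

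$$\omega_{T_z}(u,\lambda)\le\omega_Q(z+u,\lambda)+\tfrac\kappa4\|u\|\qquad\text{whenever }(z+u,\lambda)\in U_\eta. \tag{3.3}$$

Fix $Q\in\mathcal P_\eta$ and define the continuous function

$$\hat\omega(x):=\min\{\omega_Q(x,\lambda)\mid\|\lambda-\bar\lambda\|\le\eta\},\qquad\|x\|\le\eta.$$

Call a finite subset $Z$ of this ball *separated* if $\hat\omega(w)\le\frac\kappa4\|w-z\|$ for all distinct $w,z\in Z$. We first bound the size of such a set.

Let $z\in Z$. By (3.3), the vectors $w-z$ with $w\in Z\setminus\{z\}$ belong to

$$Y_z:=\{u\mid0<\|u\|\le2\eta,\ \omega_{T_z}(u,\lambda)\le\tfrac\kappa2\|u\|\text{ for some }\lambda\text{ with }\|\lambda-\bar\lambda\|\le\kappa\}.$$

Regarding $T_z,\bar\lambda,\kappa,\eta$ as parameters, we see that $Y_z$ belongs to a semialgebraic family depending only on $n,m,s$. Thus it has at most $N_0=N_0(n,m,s)$ components.

If $u,u'$ lie in the same component, then $\|u-u'\|\le\|u\|/4$. Otherwise put $\delta:=\|u\|$, and follow a path in $Y_z$ from $u$ to $u'$ until it first reaches distance $\delta/4$ from $u$. This piece lies in the set of Lemma 3.4 for $h=T_z$, contradicting that lemma. Hence Lemma 3.5 applies, and every separated set has fewer than $N:=(N_0+1)^{N_0+1}$ points.

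Now let $F$ be a nonempty finite subset of the ball. Go through its points in order of increasing $\hat\omega$. Keep the first one, and keep a later point $x$ if its distance from the points already kept exceeds $4\hat\omega(x)/\kappa$. Because of the ordering, the set $Z_F$ of kept points is separated. Moreover,

$$\operatorname{dist}[x,Z_F]\le\tfrac4\kappa\,\hat\omega(x)\qquad\forall x\in F.$$

Apply this to an increasing sequence of sets $F$ whose union is dense in the ball. Write each $Z_F$ as an $N$-tuple, with repetitions, and pass to a convergent subsequence. By continuity of $\hat\omega$, the limit set $Z(Q)$ satisfies (2.1) with $C=4/\kappa$. □

**Remark 1.** Suppose that MFCQ holds, so that the set of multipliers of $\bar x$ is compact. If $(\bar x,\lambda)$ is stably isolated of order $s$ for every multiplier $\lambda$, a finite covering gives (2.1) on a neighborhood of the whole KKT set of $\bar x$, with a larger $N$.

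**Remark 2.** The results extend to the KKT system of a variational inequality, in which $\nabla f$ is replaced by a $C^s$ map $F$, perturbed in the $C^s$ norm. In $\mathcal H$, the map $F$ has degree at most $s$. Wherever the proofs subtract $\psi$ from $f$, one subtracts $\nabla\psi$ from $F$, and the shift adds $\xi\sum_{j\in J}\nabla g_j$ to $F$.

### 3.3. The Smooth Case

In this subsection $P$ is $C^\infty$. The *order* $s^*$ of $\bar z$ is the least $s\ge1$ for which $\bar z$ is stably isolated of order $s$. If there is none, we put $s^*:=\infty$.

A threshold $\varphi$ is *stable at $\bar z$* if there are $r\ge2$ and $\eta>0$ such that $\varphi(\|\Phi_Q\|)$ is an identification function at every KKT point in $U_\eta$ of every $C^\infty$ problem $Q$ with $\|Q-P\|_r\le\eta$. No uniformity in (2.3) is required, and $r$ may be arbitrarily large.

**Theorem 3.7.** *Let $P$ be $C^\infty$ and let $\varphi$ be a threshold.*

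*(a) If $\varphi$ is stable at $\bar z$, then $s^*<\infty$ and $\varphi(t)/t^{1/s^*}\to\infty$ as $t\downarrow0$.*

*(b) Under LICQ the converse holds.*

*(c) Without LICQ, $\varphi$ is stable if $s^*<\infty$ and $\varphi(t)/t^{1/(s^*+1)}\to\infty$.*

*Proof.* Parts (b) and (c) follow from Theorems 3.6 and 2.3(a) with $s=s^*$.

To prove (a), take $r$ and $\eta$ from the definition of stability. If $s^*=\infty$, then $\bar z$ is $(r-1)$-degenerate by Theorem 3.6. Along the curve of Lemma 3.2(a) the numerator in (2.3) vanishes and the denominator does not. Thus $s^*<\infty$.

There are an allowed problem $Q$ and a curve, starting at a KKT point of $Q$ in $U_\eta$, such that $\dot x(0)\ne0$ and $\|\Phi_Q\|\le C\tau^{s^*}$ for small $\tau>0$. For $s^*=1$, take $Q=P$ and a line. For $s^*\ge2$, use Lemma 3.2(b) with $s=s^*-1$. Along this curve the denominator in (2.3) is at least a positive multiple of $\tau$. As $\varphi$ is nondecreasing, $\varphi(C\tau^{s^*})/\tau\to\infty$. □

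In particular, with or without LICQ, a logarithmic threshold like the one used for analytic problems in [6] is stable only if some power is stable. We also find that error bounds which persist under perturbation improve automatically.

**Corollary 3.8.** *Let $P$ be $C^\infty$, let LICQ hold, and let $\sigma\ge1$ be real. Suppose that, for some $r$, every $C^\infty$ problem $Q$ close to $P$ in $C^r$ satisfies*

$$\|z-z^*\|=O(\|\Phi_Q(z)\|^{1/\sigma})\qquad\text{as }z\to z^*$$

*at each of its KKT points $z^*$ in a fixed neighborhood of $\bar z$. The constants may depend on $Q$ and $z^*$. Then the uniform bound (2.2) holds with $s=\lfloor\sigma\rfloor$ and $\gamma=1/\lfloor\sigma\rfloor$.*

*Proof.* Every threshold $t^\nu$ with $0<\nu<1/\sigma$ is stable, so $s^*\le\sigma$ by Theorem 3.7(a). Since $s^*$ is an integer, $\bar z$ is stably isolated of order $\lfloor\sigma\rfloor$. Now apply Theorem 3.6. □

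### 3.4. The Quasi-Regular Case

Following [6, Definition 3.9], the point $\bar z$ is *quasi-regular* if

$$M(J):=\begin{pmatrix}\nabla^2_{xx}L(\bar z)&\nabla g_J(0)\\-\nabla g_J(0)^T&0\end{pmatrix}$$

is nonsingular for every admissible $J$. Taking $J=I_0$ shows that this implies LICQ. If the determinants also have the same sign, one obtains strong regularity [11, 15]. The next theorem says what is left of stability when the sign condition is dropped.

**Theorem 3.9.** *Let $P$ be $C^2$. Then $\bar z$ is quasi-regular if and only if LICQ holds and $\bar z$ is stably isolated of order $1$. If $P$ is $C^\infty$ and LICQ holds, the threshold $\sqrt t$ is stable at $\bar z$ if and only if $\bar z$ is quasi-regular.*

*Proof.* Let $s=1$. Differentiating along a formal arc of $h^k$ shows that $(\dot x(0),-\dot\lambda_J(0))$ is a null vector of the corresponding matrix for $h^k$. Passing to the limit, we see that $1$-degeneracy makes some $M(J)$ singular.

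Conversely, let LICQ hold and let $(u,\xi)\neq0$ be a null vector of $M(J)$. Then $u\ne0$. Choose $w$ with $\nabla g_j(0)^Tw=-\frac12u^T\nabla^2g_j(0)u$ for all $j\in J$. The curve

$$x(\tau)=\tau u+\tau^2w,\qquad\lambda_J(\tau)=\bar\lambda_J-\tau\xi,\qquad\lambda_{I\setminus J}=0$$

is a formal arc of $T$. The first assertion now follows from Theorem 3.6. The second follows from Theorem 3.7, because $t^{1/2}/t^{1/s^*}\to\infty$ only for $s^*=1$. □

## 4. Examples

**Example 1.** Minimize $x_1^2+x_2^2+cx_1x_2$ over $x\ge0$, and perturb the objective by $-\epsilon(x_1+x_2)$ with $\epsilon>0$. For $c=4$, the origin is the quasi-regular point exhibited in [6], so $s^*=1$. It splits into the three stationary points $(\epsilon/2,0)$, $(0,\epsilon/2)$ and $(\epsilon/6,\epsilon/6)$.

For $c=2$, LICQ and the second order sufficient condition hold. Thus $\sqrt{\|\Phi\|}$ is an identification function for the unperturbed problem [6, Theorem 3.7]. But the perturbed problem has a segment of minimizers, so $s^*=\infty$ and no threshold is stable.

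**Example 2.** Without constraints, $f(x)=x^{s+1}$ has order $s$ at the origin, by Rolle's theorem and Definition 3.1. Thus every order occurs. For even $s$, the function $f(x)+\epsilon x$ has no stationary point, which shows why $Z(Q)$ cannot in general consist of solutions.

The exponent of a single problem can be fractional. For $f=x_1^3+x_1x_2^3$, the inequality $\|\nabla f(x)\|\ge c\|x\|^\sigma$ holds near $0$ for some $c>0$ exactly when $\sigma\ge7/2$. The critical curve is $3x_1^2+x_2^3=0$.

**Example 3.** Let $f(x)=\sum_{i=1}^nx_i^4$ with $n\ge2$ and no constraints. Its error bound has exponent $1/3$, but

$$3\cdot2^{n-1}\le s^*\le3^n.$$

For the lower bound, consider

$$f_\epsilon(x):=\sum_{i<n}(x_i^2-\epsilon x_{i+1})^2+x_n^4,$$

which tends to $f$ as $\epsilon\to0$. Along the curve $x_1=\tau$, $x_{i+1}=x_i^2/\epsilon$, we have $\|\nabla f_\epsilon\|=4|x_n|^3=O(\tau^{3\cdot2^{n-1}})$. This is a formal arc for $s=3\cdot2^{n-1}-1$.

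For the upper bound, take $s=3^n$. A formal arc maps the local algebra of the perturbed gradient onto $\mathbb C[\tau]/(\tau^{s+1})$, so that gradient has a complex zero of multiplicity at least $3^n+1$. Near $f$ this is impossible, because $\nabla f$ has multiplicity $3^n$ and multiplicity is upper semicontinuous.

**Example 4.** Without LICQ, the exponent $1/(s+1)$ in $\omega$ cannot be increased. Take $f(x)=g(x)=-x^{s+1}$ and $\bar\lambda=1$. KKT points with multipliers near $1$ are zeros of the perturbed constraint, of which there are at most $s+1$. Hence $\bar z$ is stably isolated of order $s$, while $\nabla_xL(x,1)=0$ and $\|\Phi(x,1)\|=|x|^{s+1}$ near $0$.

## 5. Final Remarks

We have shown that isolation of stationary points, once it persists under $C^{s+1}$ perturbations, already implies a uniform error bound, a bound on the number of solutions, and stable identification of the active constraints. Under LICQ, quasi-regularity is the first level of this hierarchy.

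The following questions remain open.

(a) Without LICQ, Theorem 3.7 only places the critical exponent between $1/(s^*+1)$ and $1/s^*$. Is it always one of these two numbers?

(b) The number $N(n,m,s)$ obtained from Lemma 3.5 is very large. What is the best value?

(c) The condition of Definition 3.1 can be decided by quantifier elimination, but this is impractical. Is there a simple test for $s=2$, comparable to the matrices $M(J)$ for $s=1$?
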